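# Sharp Regret Rates of Max-Value Entropy Search for Noisy Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-value entropy search (MES) is a standard acquisition rule for Gaussian process (GP) optimization. It averages a closed-form entropy score over $K$ posterior samples of the maximum value, and $K$ is usually treated as a numerical accuracy parameter. Regret guarantees have been available only for $K=1$. We determine the Bayesian regret of MES under observation noise for every $K\ge2$. After $T$ evaluations, the cumulative regret is $\widetilde\Theta(T^{1-1/K})$ and the simple regret is $\widetilde\Theta(T^{-1/K})$. These rates hold on finite domains, and on cubes of any dimension with the squared-exponential kernel or a Matérn kernel of smoothness $\nu>1$. Two samples therefore retain square-root regret, while each further sample worsens the exponent. When the sample average is replaced by the expectation that it approximates, MES is inconsistent, even though the prior is correct. The upper bound identifies the smallest sampled maximum as the effective incumbent. The lower bound shows that an alternative of posterior probability $p$ is investigated at a rate of only about $p^K$. Finally, for finite domains and the squared-exponential kernel, we prove that the noise-aware GIBBON score has simple regret $O(T^{-1/2+\epsilon})$ for every $K$.

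## 1 Introduction

Bayesian optimization seeks the maximizer of a function that can be evaluated only through costly, noisy experiments. Typical uses include tuning learning algorithms, designing materials, and optimizing stochastic simulation models. A GP surrogate summarizes the evaluations made so far, and an acquisition function picks the next input. Performance is measured by the total loss of the evaluated inputs (cumulative regret) or by the loss of a final recommendation (simple regret).

Entropy search methods pick the input that is expected to be most informative about the optimum. The first such rules targeted its location (Villemonteix et al. 2009, Hennig and Schuler 2012, Hernández-Lobato et al. 2014). MES targets its value, which leads to a much cheaper criterion (Wang and Jegelka 2017). Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation. MES draws $y_1,\ldots,y_K$ from the posterior law of the maximum value and maximizes
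$$
\alpha_t(x)=\frac1K\sum_{j=1}^K g\!\left(\frac{y_j-\mu_t(x)}{\sigma_t(x)}\right),
\qquad
g(z)=\frac{z\phi(z)}{2\Phi(z)}-\log\Phi(z), \tag{1}
$$
where $\phi$ and $\Phi$ are the standard normal density and distribution function.

Theory and practice use different values of $K$. Implementations commonly take tens of samples or more, so that (1) is close to its expectation. The analysis of Wang and Jegelka (2017), and the later regret bound of Takeno et al. (2024), cover only $K=1$. In that case $g$ plays no role, and MES is a probability-of-improvement rule. To our knowledge, it has remained open whether MES has sublinear regret for any $K\ge2$, and whether the exact expectation ($K=\infty$) gives a consistent algorithm.

We answer both questions. The following rates hold for a correctly specified GP prior and Gaussian noise of positive variance. Tildes hide powers of $\log T$.

| Number of samples | Bayesian cumulative regret | Bayesian simple regret |
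|---|---|---|
| $K=1$ | $\widetilde O(T^{1/2})$ | $\widetilde O(T^{-1/2})$ |
| $2\le K<\infty$ | $\widetilde\Theta(T^{1-1/K})$ | $\widetilde\Theta(T^{-1/K})$ |
| $K=\infty$ | $\Theta(T)$ | $\Theta(1)$ |

To see where the exponent comes from, suppose that a heavily evaluated point is optimal with posterior probability $1-p$. A typical sampled maximum lies within a few posterior standard deviations of the mean at that point. Since $g$ sees only standardized distances, this sample gives the point a score of constant order, however well the point is already known. One typical sample is then enough to decide the average in (1). Substantial exploration requires all $K$ samples to be atypical, which has probability about $p^K$. Within $T$ rounds, exploration stalls near $p=T^{-1/K}$.

We make four contributions. First, we prove a regret upper bound for every finite $K$, with an exponent that depends on neither the dimension nor the kernel smoothness. Second, we prove a matching lower bound for every $K\ge2$. It applies to each of the standard priors that we consider and to any final recommendation rule. Third, we show that MES with the exact expectation is inconsistent. Fourth, on finite domains and for the squared-exponential (SE) kernel, we show that an existing noise-aware score removes the dependence of the upper bound on $K$.

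Section 2 discusses earlier work, and Section 3 collects background material. Section 4 states the procedure. Section 5 develops the upper bound. Section 6 gives the lower bounds and their consequences for algorithm design. Section 7 summarizes. All proofs appear in the Appendix.

## 2 Related Works

Our results connect the literature on entropy-based acquisition functions with regret theory for GP bandits.

### 2.1 Entropy search in Bayesian optimization

Hoffman and Ghahramani (2015) considered information about the maximum value, and Wang and Jegelka (2017) derived (1) from a truncated-normal approximation. The latter also stated a simple-regret bound for one sample. Takeno et al. (2022) identified difficulties in its proof. Takeno et al. (2024) analyzed the one-sample rule under the name PIMS and obtained Bayesian cumulative regret $\widetilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain. This is the closest earlier result. Even at $K=1$, our bound improves on it for Matérn kernels, where $\gamma_T$ grows polynomially.

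It is known that (1) measures the entropy of the latent value and not that of the noisy observation. Nguyen et al. (2022) discuss this discrepancy and illustrate the resulting imbalance between exploration and exploitation. Takeno et al. (2020) and Moss et al. (2021) give scores that account for noise. These works do not establish regret rates for (1). Takeno (2026) obtains guarantees for a different one-step lookahead rule, designed to reduce posterior uncertainty at the maximizer.

### 2.2 Regret theory in GP bandits

Information-gain bounds originate with Srinivas et al. (2010), and Russo and Van Roy (2014) extended them to posterior sampling. Scarlett (2018) and Iwazaki (2025) obtain sharper Bayesian bounds from the local shape of a sample path near its maximizer. We also localize, but count near-optimal regions by a change of measure. Within each region, we count high-variance rounds as in Cai et al. (2021), using a low-rank approximation in the manner of Vakili et al. (2021).

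S. Wang et al. (2026) analyze expected improvement by comparing the selected point with the optimizer of a posterior quantile and inverting the Gaussian tail of the score. We use versions of both steps for $g$, in Lemmas 4.1 and 5.1. Bect et al. (2019) use the supermartingale property of residual uncertainty to prove consistency of expected improvement and the knowledge gradient.

Insufficient exploration is known to cause polynomial or linear regret for other bandit algorithms (Audibert et al. 2009, Phan et al. 2019). In those works the cause is a narrow confidence bound or an inaccurate posterior. Here the posterior is exact.

## 3 Preliminaries

### 3.1 Gaussian Process Model and Regret

We maximize $f\sim\mathcal{GP}(0,k)$ over $\mathcal X$ and write $f^\star=\max f$. The following assumption is in force throughout.

**Assumption 3.1.** The kernel is fixed and known, $k(x,x)=1$, and one of the following holds.

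- **(F)** $\mathcal X$ is finite, $|\mathcal X|\ge2$, and the covariance matrix is positive definite.
- **(SE)** $\mathcal X=[0,1]^d$ and $k$ is an SE kernel.
- **(M)** $\mathcal X=[0,1]^d$ and $k$ is a Matérn kernel with $\nu>1$.

Evaluating $x_t$ returns $Y_t=f(x_t)+\varepsilon_t$. The errors are independent $N(0,\lambda)$ variables, with $\lambda>0$ known. Let $\mathcal F_t$ contain the first $t$ observations and the randomness used to choose them. We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on $\mathcal F_t$.

Let $\hat x_t$ maximize $\mu_t$, and set $m_t=\mu_t(\hat x_t)$ and $r_t=\mathbb E_tf^\star-m_t\ge0$. The Bayesian regrets are
$$
\mathrm{SR}_T=\mathbb E[f^\star-f(\hat x_T)]=\mathbb Er_T,
\qquad
\mathrm{CR}_T=\sum_{t=1}^T\mathbb E[f^\star-f(x_t)].
$$
No recommendation based on $\mathcal F_T$ has expected loss below $\mathrm{SR}_T$. Since $m_t$ is a submartingale, $\mathrm{SR}_t$ is nonincreasing. Hence
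$$
\mathrm{CR}_T\ge\sum_{t<T}\mathrm{SR}_t\ge T\,\mathrm{SR}_T. \tag{2}
$$
Constants $c,C>0$ may change from line to line. They may depend on $\mathcal X,k,\lambda,K$, but not on $t$ or $T$.

### 3.2 Information Gain

Consider $n$ points with kernel matrix $G$. Let $v_i^2$ be the posterior variance at the $i$th point given noisy observations at the preceding ones. Then
$$
\log(1+1/\lambda)\sum_{i=1}^n v_i^2\le\log\det(I+G/\lambda)\le2\gamma_n, \tag{3}
$$
where $2\gamma_n$ is the largest possible value of the log-determinant. Moreover, $\gamma_n=O(\log n)$ under (F) and $\gamma_n=O(\log^{d+1}n)$ under (SE) (Srinivas et al. 2010).

### 3.3 Reproducing Kernel Hilbert Spaces and Sample Paths

Let $\mathcal H_k$ be the reproducing kernel Hilbert space of $k$. For any finite linear combination $L$ of point evaluations, the variational formula for the posterior variance is
$$
\operatorname{Var}_t(Lf)=\sup_{0\ne h\in\mathcal H_k}\frac{(Lh)^2}{\|h\|_{k,t}^2},
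\qquad
\|h\|_{k,t}^2=\|h\|_k^2+\frac1\lambda\sum_{i\le t}h(x_i)^2. \tag{4}
$$
Taking $h=k(\cdot,x)$ gives $\sigma_t^2(x)\ge\lambda/(\lambda+t)$.

Under (SE) and (M), the paths of $f$ belong to $C^{1,\vartheta}$ for some $\vartheta\in(0,1)$. Under (SE) they are infinitely differentiable. Under (M), the spectral density satisfies $\hat k(w)\asymp(1+|w|^2)^{-\nu-d/2}$, and $\mathcal H_k$ is the restriction of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm (see van der Vaart and van Zanten 2011). Let $\|\cdot\|$ be the $C^{1,\vartheta}$ norm on the cube and the maximum norm under (F).

We use three standard facts about Gaussian measures (Bogachev 1998).

First, Fernique's theorem gives $\mathbb Ee^{c\|f\|^2}<\infty$. Adding an independent centered Gaussian process to the centered posterior recovers the prior. Jensen's inequality therefore yields
$$
\mathbb P_t(\|f-\mu_t\|>u)\le Ce^{-cu^2},\qquad u\ge0. \tag{5}
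$$
Under (SE), the same holds for every $C^J$ norm.

Second, the Cameron–Martin theorem says that the law of $f+h$, for $h\in\mathcal H_k$, has density $\exp(\|h\|_kZ-\|h\|_k^2/2)$ with respect to the law of $f$. Here $Z$ is standard normal, and its mean becomes $\|h\|_k$ under the shifted law. Splitting on $\{Z\le\|h\|_k+u\}$ gives, for measurable $E$,
$$
\mathbb P(f+h\in E)\le e^{u\|h\|_k+\|h\|_k^2/2}\,\mathbb P(f\in E)+\Phi(-u). \tag{6}
$$

Third, on the cube, every $C^1$ neighborhood of an element of $\mathcal H_k$ has positive prior probability.

## 4 Generic MES Framework and Posterior Confidence

We now state the procedure with $K$ left unspecified and record two tools for its analysis.

### 4.1 A Generic MES Procedure

Write $z_t(x,y)=(y-\mu_t(x))/\sigma_t(x)$.

> **Algorithm 1: MES with $K$ samples.** For $t=0,1,\ldots,T-1$:
>
> 1. Draw $y_1,\ldots,y_K$ independently from the law of $f^\star$ given $\mathcal F_t$, using fresh randomness.
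> 2. Select $x_{t+1}\in\arg\max_x\alpha_t(x)$, with $\alpha_t$ as in (1) and any measurable tie-breaking rule.
> 3. Observe $Y_{t+1}$ and update the posterior.
>
> Return $\hat x_T$. For $K=\infty$, omit step 1 and use $\alpha_t(x)=\mathbb E_t\,g(z_t(x,f^\star))$.

We need only the following properties of the score.

**Lemma 4.1.** *The function $g$ is positive, $g'<0$ on $\mathbb R$, and $C_g:=\sup_z|zg'(z)|$ is finite. For $0\le u\le v$,*
$$
g(v)\le e^{-(v^2-u^2)/4}g(u).
$$

The last inequality converts a factor $K$ between two scores into an additive term $4\log K$ between their squared arguments.

### 4.2 Confidence Bound for the Posterior

Let $W_t=\sup_x|f(x)-\mu_t(x)|/\sigma_t(x)$.

**Lemma 4.2.** *There is $C_0\ge1$ such that, for $T\ge3$, $t<T$, and $\Lambda=C_0\sqrt{\log T}$,*
$$
\mathbb P_t(W_t>\Lambda)\le T^{-4},
\qquad
\int_\Lambda^\infty\mathbb P_t(\|f-\mu_t\|>s)\,ds\le T^{-1}.
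$$

The coefficient $\Lambda$ appears only in the analysis.

## 5 A Regret Certificate for Every Sample Size

Fix $K<\infty$. We first relate the uncertainty at the selected point to the posterior probability of a substantial improvement. We then bound how often such uncertainty can occur.

### 5.1 Certificate for a selected point

In the round that selects $x_{t+1}$, define
$$
\underline y=\min_jy_j,\qquad
\bar\sigma_t=\sigma_t(x_{t+1}),\qquad
\Delta_t=f^\star-f(x_{t+1}),\qquad
\pi_t(s)=\mathbb P_t(f^\star>m_t+s).
$$
Call the round *competitive* if $\Delta_t\le4\Lambda\bar\sigma_t$.

**Lemma 5.1.** *For $t<T$, there is an event $\mathcal E_t$ with $\mathbb P_t(\mathcal E_t^c)\le(K+1)T^{-4}$ on which*
$$
\underline y-m_t\le\Lambda\bar\sigma_t,
\qquad
\Delta_t\le f^\star-\underline y+2\Lambda\bar\sigma_t. \tag{7}
$$
*Consequently, for every $s>0$,*
$$
\frac{\pi_t(s)^K}{K+1}\le
\mathbb P_t\big(\bar\sigma_t>s/\Lambda,\ \Delta_t\le4\Lambda\bar\sigma_t\big)+(K+1)T^{-4}. \tag{8}
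$$

Thus the smallest sample acts as the incumbent. The power $K$ in (8) is the cost of requiring that sample to exceed $m_t+s$.

### 5.2 From selected points to total regret

Let $N_T(u)$ be the expected number of competitive rounds $t<T$ with $\bar\sigma_t>u$.

**Lemma 5.2.** *For every sequential design and every $u\in[T^{-1/2},1]$,*
$$
N_T(u)\le Cu^{-2}(\log T)^C.
$$

For Matérn kernels, the restriction to competitive rounds matters. At the relevant spatial scale, the expected number of cells containing a near-optimal point is bounded. Combining the two lemmas gives the upper bound.

**Theorem 5.3.** *For every finite $K\ge1$, Algorithm 1 satisfies*
$$
\mathrm{CR}_T=\widetilde O\big(T^{1-1/\max\{K,2\}}\big),
\qquad
\mathrm{SR}_T=\widetilde O\big(T^{-1/\max\{K,2\}}\big).
$$

## 6 Matching Lower Bounds and Design Choices

We next show that the power $K$ reflects the actual behavior of MES. We then discuss the choice of sample size and score.

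### 6.1 Selection near a dominant point

Fix an *anchor* $o$. On the cube it is the vertex $0$, and under (F) it is any point. Put $s_t=\sigma_t(o)$ and define
$$
D_t(x)^2=\operatorname{Var}_t\big(f(o)-f(x)\big),\qquad
\Gamma_t=\inf_{x\ne o}\frac{\mu_t(o)-\mu_t(x)}{D_t(x)},\qquad
p_t=\mathbb P_t(f^\star>f(o)).
$$
By (4), $D_t(x)>0$ for $x\ne o$. The margin $\Gamma_t$ measures the evidence for the anchor against its closest competitor. Since $\mathbb P_t(f(x)>f(o))\le p_t$ for every $x$,
$$
\Phi(-\Gamma_t)\le p_t. \tag{9}
$$

**Lemma 6.1.** *(a) If $K<\infty$ and $\Gamma_t$ exceeds a constant depending only on $K$, then*
$$
\mathbb P_t(x_{t+1}\ne o)\le3Kp_t,
\qquad
\mathbb E_tD_t(x_{t+1})^2\le C\big(p_t^K+\Gamma_t^4p_ts_t^2\big).
$$
*(b) If $K=\infty$, there is an absolute constant $p_\circ>0$ such that $p_t\le p_\circ$ implies $x_{t+1}=o$.*

Part (a) allows departures from the anchor with probability of order $p_t$. Apart from an event of probability $O(p_t^K)$, however, these departures carry very little information about the competitors.

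To convert the margin into regret, let $|x|=\|x\|_\infty$ on the cube and $|x|=1$ under (F). Define
$$
S(F)=\inf_{x\ne o}\frac{F(o)-F(x)}{|x|},
\qquad
\mathcal A=\{S(f)>0\}.
$$
For $B\ge1$, call a time $t$ *$B$-regular* if $S(\mu_t)\ge1/B$ and $\|\mu_t\|\le B$.

**Lemma 6.2.** *There is $\kappa\ge1$ with the following property. For each $B$, there is $\bar\Gamma_B$ such that every $B$-regular time with $\Gamma_t\ge\bar\Gamma_B$ satisfies*
$$
p_t\le\Gamma_t^{\kappa}e^{-\Gamma_t^2/2},
\qquad
r_t\ge\Gamma_t^{-\kappa}e^{-\Gamma_t^2/2}.
$$

Any consistent algorithm enters this regime with positive probability.

**Lemma 6.3.** *We have $\mathbb P(\mathcal A)>0$. Suppose that $\mathrm{SR}_T\to0$. Then, almost surely on $\mathcal A$, $p_t\to0$, $\Gamma_t\to\infty$, and there is an integer $B$ such that all large times are $B$-regular.*

### 6.2 Growth of the margin and regret lower bounds

Let $M_t=\#\{i\le t:x_i\ne o\}$ and $\Psi_t=\exp\{K(\Gamma_t)_+^2/2\}$. At regular times, $\Psi_t$ equals $p_t^{-K}$ up to powers of $\Gamma_t$. Its size therefore cancels the small probability of exploration.

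**Lemma 6.4.** *Let $K<\infty$, $\eta\in(0,1)$, and $n=K\kappa+2$. For each $B$, after enlarging $\bar\Gamma_B$, there are constants $C_B$ and $t_B$ with the following property. If $t\ge t_B$ is $B$-regular, $\Gamma_t\ge\bar\Gamma_B$, and $M_t\le t^{1-\eta}$, then*
$$
\mathbb E_t\Psi_{t+1}\le
\exp\big(C\Gamma_t^2t^{-1-\eta}\big)\Big[\big(1+\tfrac1t\big)\Psi_t+C_B\Gamma_t^{n}\Big].
$$

This drift allows only nearly linear growth of $\Psi_t$, which gives the lower bound.

**Theorem 6.5.** *Let $K<\infty$. There is a constant $C$ such that, almost surely on $\mathcal A$, $r_t\ge t^{-1/K}(\log t)^{-C}$ for all large $t$. Hence, for all large $T$,*
$$
\mathrm{SR}_T\ge\tfrac12\mathbb P(\mathcal A)\,T^{-1/K}(\log T)^{-C}.
$$

The anchor is the true maximizer on $\mathcal A$. The loss measured by $r_t$ is incurred on other objectives that the observations have not ruled out. With the exact expectation, this loss does not vanish.

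**Theorem 6.6.** *For $K=\infty$, we have $\inf_T\mathrm{SR}_T>0$ and $\mathrm{CR}_T=\Theta(T)$.*

### 6.3 Choice of the sample size and the score

Theorems 5.3 and 6.5, together with (2), give the exact exponents.

**Corollary 6.7.** *For every finite $K\ge2$,*
$$
\mathrm{CR}_T=\widetilde\Theta(T^{1-1/K}),
\qquad
\mathrm{SR}_T=\widetilde\Theta(T^{-1/K}).
$$
*In particular, MES has $\widetilde O(\sqrt T)$ Bayesian cumulative regret if and only if $K\le2$.*

A larger $K$ can be retained by using a score that vanishes at well-measured points. Put $\omega=\phi/\Phi$ and $\chi(z)=\omega(z)(z+\omega(z))$. The single-query GIBBON score of Moss et al. (2021) is
$$
\widetilde\alpha_t(x)=-\frac1{2K}\sum_{j=1}^K
\log\!\left(1-\frac{\sigma_t^2(x)}{\sigma_t^2(x)+\lambda}\,\chi\big(z_t(x,y_j)\big)\right),
$$
with an expectation in place of the average when $K=\infty$.

**Theorem 6.8.** *Assume (F) or (SE), and use $\widetilde\alpha_t$ in Algorithm 1. For every $\epsilon>0$, there is $C_\epsilon$ such that $\mathrm{SR}_T\le C_\epsilon T^{-1/2+\epsilon}$ for all $T\ge1$ and all $K\in\{1,2,\ldots,\infty\}$.*

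## 7 Summary

Under observation noise, the number of max-value samples determines the regret exponent of MES. One or two samples give square-root cumulative regret up to logarithms. For $K\ge2$ the exponent is exactly $1-1/K$, and the infinite-sample rule is inconsistent.

These results concern the closed-form score (1), with exact posterior samples and exact maximization. They do not concern the true mutual information between $f^\star$ and a noisy observation. On the cube, the lower bound uses posteriors that favor a vertex, so its constant can be small. We do not determine the behavior near an interior maximizer, or the rate of GIBBON for Matérn kernels.

# Appendix

## A Proof of Lemma 4.1

Let $Z$ be standard normal and $\omega=\phi/\Phi$. Since $\omega'=-\omega(z+\omega)$,
$$
g'(z)=-\tfrac12\omega(z)\big(1+z^2+z\omega(z)\big)
=-\tfrac12\omega(z)\,\mathbb E[(z-Z)^2\mid Z\le z]<0.
$$
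Also $g(z)\to0$ as $z\to\infty$, so $g>0$.

For $z\le-1$, Mills' inequality gives $\omega(z)\le2|z|$. Given $Z\le z$, the variable $z-Z$ has density proportional to $e^{-|z|s-s^2/2}$ on $s\ge0$. It is stochastically smaller than an exponential variable of rate $|z|$, so its second moment is at most $2/z^2$. Thus $|zg'(z)|\le2$. On $[-1,\infty)$, the function $zg'(z)$ is continuous and tends to zero. Hence $C_g<\infty$.

For $z>0$, we have $-\log\Phi(z)\le\Phi(-z)/\Phi(z)\le\omega(z)/z$. Therefore
$$
-\frac{g'(z)}{g(z)}\ge\frac{z(1+z^2)}{2+z^2}\ge\frac z2.
$$
Integrating from $u$ to $v$ proves the last claim. ∎

## B Proof of Lemma 4.2

The second inequality follows from (5) for large $C_0$. Under (F), the first is a Gaussian union bound.

On the cube, take a grid of mesh $1/T$, and let $x'$ be a nearest grid point to $x$. By (5) and the variance lower bound following (4),
$$
\sigma_t(x')\le\sigma_t(x)+C/T\le C\sigma_t(x).
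$$
The values of $f-\mu_t$ at $x$ and $x'$ differ by at most $C\|f-\mu_t\|/T$. Consequently,
$$
W_t\le C\max_{x'\text{ in the grid}}\frac{|f(x')-\mu_t(x')|}{\sigma_t(x')}+C\|f-\mu_t\|.
$$
A union bound over the $(T+1)^d$ grid points and (5) finish the proof. ∎

## C Proof of Lemma 5.1

Let $x^+$ maximize $\mu_t+\Lambda\sigma_t$, and set
$$
\mathcal E_t=\{W_t\le\Lambda\}\cap\Big\{\max_jy_j\le\mu_t(x^+)+\Lambda\sigma_t(x^+)\Big\}.
$$
The event $W_t\le\Lambda$ implies $f^\star\le\mu_t(x^+)+\Lambda\sigma_t(x^+)$, and each $y_j$ has the posterior law of $f^\star$. Lemma 4.2 thus gives the probability bound.

On $\mathcal E_t$, monotonicity of $g$ yields
$$
g\big(z_t(x_{t+1},\underline y)\big)\ge\alpha_t(x_{t+1})\ge\alpha_t(x^+)\ge g(\Lambda).
$$
Hence $\underline y-\mu_t(x_{t+1})\le\Lambda\bar\sigma_t$. Since $\mu_t(x_{t+1})\le m_t$ and $W_t\le\Lambda$, both parts of (7) follow.

Under $\mathbb P_t$, the variables $f^\star,y_1,\ldots,y_K$ are independent and identically distributed. The event $\{\underline y>m_t+s\}$ has probability $\pi_t(s)^K$. Condition on this event. If $f^\star\le m_t+s$, then $f^\star\le\underline y$. Given instead that $f^\star>m_t+s$, all $K+1$ variables are exchangeable. It follows that
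$$
\mathbb P_t\big(\underline y>m_t+s,\ f^\star\le\underline y\big)\ge\frac{\pi_t(s)^K}{K+1}.
$$
On the intersection of this event with $\mathcal E_t$, (7) gives $\bar\sigma_t>s/\Lambda$ and $\Delta_t\le2\Lambda\bar\sigma_t$. This proves (8). ∎

## D Proof of Lemma 5.2

Under (F) and (SE), (3) bounds the number of rounds with $\bar\sigma_t>u$ by $C\gamma_T/u^2$, which suffices.

Assume (M). Summing over dyadic values $v\in[u,1]$, it is enough to show that the expected number of competitive rounds with $v<\bar\sigma_t\le2v$ is at most $Cv^{-2}(\log T)^C$.

**Step 1: rounds in one small cube.** Consider a cube with center $x_c$ and side $\ell\le1$. For $x$ in this cube, write
$$
e^{iw\cdot(x-x_c)}=P_x(w)+R_x(w),
$$
where $P_x$ is the Taylor polynomial in $x-x_c$ of degree $J=\lceil\nu\rceil$, multiplied by $\mathbf 1\{|w|\le1/\ell\}$. Because $J+1>\nu$,
$$
\int|R_x|^2\hat k\le C\int\min\{1,(\ell|w|)^{2J+2}\}\,\hat k(w)\,dw\le C\ell^{2\nu}.
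$$
The kernel matrix of any $n\le T$ points in the cube therefore satisfies $G\preceq2G_P+2G_R$, where $G_P$ and $G_R$ are the Gram matrices of these functions in $L^2(\hat k)$. The rank of $G_P$ is at most $C$, its trace is at most $Cn$, and $\operatorname{tr}G_R\le Cn\ell^{2\nu}$. Hence
$$
\log\det(I+G/\lambda)\le\log\det(I+2G_P/\lambda)+\frac2\lambda\operatorname{tr}G_R\le C\log T+Cn\ell^{2\nu}.
$$

Apply (3) to the $n$ queries in the cube that have $\bar\sigma_t>v$. Omitting the other observations only increases their posterior variances. Thus $cnv^2\le C\log T+Cn\ell^{2\nu}$. For $\ell=c_1v^{1/\nu}$ with $c_1$ small, we obtain $n\le Cv^{-2}\log T$.

**Step 2: the number of near-optimal cells.** Set $\beta=8\Lambda v$ and $q=\max\{1,\lfloor(\beta\Lambda)^{-1/\nu}\rfloor\}$. Divide $\mathcal X$ into $q^d\le T^d$ closed cells of side $1/q$. Call a cell $Q$ *near-optimal* if $\max_Qf\ge f^\star-\beta$. We claim that the expected number of such cells is at most $C$.

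This is clear if $q=1$. Otherwise, let $3Q$ be the concentric cube with three times the side of $Q$. Rescale a fixed smooth bump to obtain $h_Q\ge0$ that equals $2\beta$ on $Q$ and vanishes outside $3Q$. Sobolev scaling gives
$$
\|h_Q\|_k\le C\beta q^\nu\le C/\Lambda.
$$
Let $E_Q$ be the set of functions whose maximizers all lie in $3Q$. If $Q$ is near-optimal, then $f+h_Q\in E_Q$. By (6), with its free parameter equal to $\sqrt{2d\log T}$,
$$
\mathbb P(Q\text{ is near-optimal})\le C\,\mathbb P(f\in E_Q)+T^{-d}.
$$
A function belongs to at most $4^d$ of the sets $E_Q$. Summing over $Q$ proves the claim.

**Step 3: combination.** A competitive round with $\bar\sigma_t\le2v$ queries a near-optimal cell. Since $1/q\le2(\beta\Lambda)^{1/\nu}$, each cell is covered by at most $C\Lambda^{2d/\nu}$ cubes of the size used in Step 1. The bound in Step 1 is deterministic, so multiplying the three counts proves the lemma. ∎

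## E Proof of Theorem 5.3

Let $A_t=\mathbb E_t(f^\star-m_t)_+=\int_0^\infty\pi_t(s)\,ds$. For $\Lambda T^{-1/2}\le s\le\Lambda$, summing (8) and applying Lemma 5.2 gives
$$
\sum_{t<T}\mathbb E\,\pi_t(s)^K\le\frac{L_T}{s^2},\qquad L_T=C(\log T)^C.
$$
For $s>\Lambda$, use $\pi_t(s)\le\mathbb P_t(\|f-\mu_t\|>s)$ and Lemma 4.2. Jensen's inequality then gives
$$
\frac1T\sum_{t<T}\mathbb EA_t
\le\frac\Lambda{\sqrt T}+\int_{\Lambda/\sqrt T}^{\Lambda}\Big(\frac{L_T}{Ts^2}\Big)^{1/K}ds+\frac1T
=\widetilde O\big(T^{-1/\max\{K,2\}}\big). \tag{10}
$$

On $\mathcal E_t$, a noncompetitive round has $\Delta_t\le2(f^\star-\underline y)$ by (7). Thus, on $\mathcal E_t$,
$$
\Delta_t\le2(f^\star-\underline y)_++4\Lambda\bar\sigma_t\mathbf 1\{\Delta_t\le4\Lambda\bar\sigma_t\}.
$$
Since $\mathbb E_tf^\star\ge m_t$, we have $\mathbb E_t(m_t-y_j)_+\le A_t$. Therefore
$$
\mathbb E_t(f^\star-\underline y)_+\le A_t+\sum_j\mathbb E_t(m_t-y_j)_+\le(K+1)A_t.
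$$
For the second term, Lemma 5.2 gives
$$
\sum_{t<T}\mathbb E\big[\bar\sigma_t\mathbf 1\{\Delta_t\le4\Lambda\bar\sigma_t\}\big]
\le\sqrt T+\int_{T^{-1/2}}^1N_T(u)\,du=\widetilde O(\sqrt T).
$$
Finally, $\Delta_t\le2\|f\|$ and Cauchy–Schwarz give $\mathbb E[\Delta_t\mathbf 1_{\mathcal E_t^c}]\le CT^{-2}$. Summing and using (10) bounds $\mathrm{CR}_T$. The bound on $\mathrm{SR}_T$ follows from (2). ∎

## F Proof of Lemma 6.1

Abbreviate $\Gamma=\Gamma_t$, $p=p_t$, and $s=s_t$. For $x\ne o$, put
$$
\delta=\frac{D_t(x)}s>0,\qquad a=\frac{\sigma_t(x)}s>0,\qquad b=\frac{\mu_t(o)-\mu_t(x)}s.
$$
The triangle inequality in $L^2$ and the definition of $\Gamma$ give
$$
z_t(x,y)=\frac{z_t(o,y)+b}{a},\qquad |a-1|\le\delta,\qquad b\ge\Gamma\delta. \tag{11}
$$
The variable $z=z_t(o,f^\star)$ is at least the standard normal variable $z_t(o,f(o))$, and the two agree with probability $1-p$. Hence
$$
\mathbb P_t(z\ge u)\le\Phi(-u)+p,\qquad \mathbb P_t(z\le-u)\le\Phi(-u). \tag{12}
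$$

**Part (a).** The variables $z^{(j)}=z_t(o,y_j)$ are independent copies of $z$. If $|z^{(j)}|<\Gamma$, then $b>(a-1)z^{(j)}$, so $z_t(x,y_j)>z^{(j)}$. If this holds for all $j$, then $o$ is the unique maximizer of $\alpha_t$. By (9) and (12),
$$
\mathbb P_t(x_{t+1}\ne o)\le K\big(2\Phi(-\Gamma)+p\big)\le3Kp.
$$

Next, put $\Gamma'=(\Gamma^2-2-4\log K)^{1/2}$ and
$$
\mathcal G=\Big\{-K\Gamma\le\min_jz^{(j)}\le\Gamma'\Big\}.
$$
For large $\Gamma$, Gaussian tail estimates give $\Phi(-\Gamma')\le C\Phi(-\Gamma)$ and $\Phi(-K\Gamma)\le C\Phi(-\Gamma)^K$. Therefore
$$
\mathbb P_t(\mathcal G^c)\le K\Phi(-K\Gamma)+\big(\Phi(-\Gamma')+p\big)^K\le Cp^K.
$$
On $\mathcal G$, any point with $\delta\ge(K+1)\Gamma^2$ satisfies, for every $j$,
$$
z_t(x,y_j)\ge\frac{\Gamma\delta-K\Gamma}{1+\delta}\ge\Gamma-\frac1\Gamma.
$$
Since $(\Gamma-1/\Gamma)^2-\Gamma'^2>4\log K$, Lemma 4.1 gives
$$
\alpha_t(x)\le g(\Gamma-1/\Gamma)<g(\Gamma')/K\le\alpha_t(o).
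$$
Such a point is not selected. Thus $D_t(x_{t+1})\le(K+1)\Gamma^2s$ on $\mathcal G$. Using $D_t(o)=0$ and $D_t\le2$, we conclude that
$$
\mathbb E_tD_t(x_{t+1})^2\le3Kp\,(K+1)^2\Gamma^4s^2+Cp^K.
$$

**Part (b).** Take $p\le1/10$, so that $\mathbb P_t(|z|\le1)\ge1/2$. By (9), we can make $\Gamma$ exceed any absolute constant by decreasing $p_\circ$. Set
$$
c_g=\min_{[-1,2]}|g'|>0,\qquad \delta_0=\min\{1/2,\ c_g/(8C_g)\},
$$
and assume $\Gamma\ge1/\delta_0$.

Suppose that $\delta\le\delta_0$. For every real $u$, we have $|g(u/a)-g(u)|\le C_g|\log a|\le2C_g\delta$. By (11),
$$
\alpha_t(x)\le\mathbb E_tg(z+b)+2C_g\delta
\le\alpha_t(o)-\frac{c_g}2\min\{1,\Gamma\delta\}+2C_g\delta<\alpha_t(o).
$$
The last step uses $\min\{1,\Gamma\delta\}\ge\delta/\delta_0$.

Suppose instead that $\delta>\delta_0$. On $\{z\ge-\Gamma\delta_0/2\}$, (11) gives
$$
z_t(x,f^\star)\ge\frac{\Gamma\delta}{2(1+\delta)}\ge\frac{\Gamma\delta_0}3.
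$$
On the complementary event, use $z_t(x,f^\star)\ge Z:=z_t(x,f(x))$, which is standard normal. By Lemma 4.1, $g$ grows at most logarithmically, so $\mathbb Eg(Z)^2<\infty$. Cauchy–Schwarz and (12) yield
$$
\alpha_t(x)\le g(\Gamma\delta_0/3)+\big(\mathbb Eg(Z)^2\,\Phi(-\Gamma\delta_0/2)\big)^{1/2}.
$$
For large $\Gamma$, this is less than $g(1)/2\le\alpha_t(o)$. Thus $o$ is the unique maximizer. ∎

## G Proof of Lemma 6.2

Write $\Gamma=\Gamma_t$. All estimates below hold once $\Gamma$ is large in terms of $B$. At a regular time $m_t=\mu_t(o)$, so $r_t\ge\mathbb E_t(f(x)-f(o))_+$ for every $x$. In particular, for $x\ne o$,
$$
\frac{\mu_t(o)-\mu_t(x)}{D_t(x)}\le\Gamma+\frac1\Gamma
\quad\Longrightarrow\quad
r_t\ge\frac{D_t(x)}\Gamma\Phi\Big(-\Gamma-\frac2\Gamma\Big)\ge\frac{cD_t(x)}{\Gamma^2}e^{-\Gamma^2/2}. \tag{13}
$$
Under (F), $p_t\le|\mathcal X|\Phi(-\Gamma)$. A point attaining $\Gamma$ has $D_t(x)\ge1/(B\Gamma)$, and (13) completes this case.

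On the cube, let $\Theta=[0,1]\times\{u\in[0,1]^d:\|u\|_\infty=1\}$. For $\theta=(\rho,u)$, define
$$
F^\sharp(\theta)=-\int_0^1u\cdot\nabla F(s\rho u)\,ds.
$$
This equals $(F(o)-F(\rho u))/\rho$ when $\rho>0$, and
$$
|F^\sharp(\theta)-F^\sharp(\theta')|\le C\|F\|\,|\theta-\theta'|^\vartheta.
$$
Let $m(\theta)$ and $v(\theta)$ be the posterior mean and standard deviation of $f^\sharp(\theta)$. They are $\vartheta$-Hölder with constants $CB$ and $C$, the latter by (5). By regularity and continuity, $m\ge1/B$ and $\max_\Theta v/m=1/\Gamma$.

**Upper bound on $p_t$.** Take a net of $\Theta$ with mesh $\Gamma^{-5/\vartheta}$ and at most $C\Gamma^{5(d+1)/\vartheta}$ points. Suppose that $f^\star>f(o)$ and $\|f-\mu_t\|\le\Gamma^2$. Then $f^\sharp$ is negative somewhere, so some net point satisfies
$$
f^\sharp(\theta)\le C\Gamma^{-3}\le m(\theta)\Gamma^{-2}.
$$
At each net point, this has probability at most $\Phi(-\Gamma+1/\Gamma)\le e^{1-\Gamma^2/2}$. By (5),
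$$
p_t\le C\Gamma^{5(d+1)/\vartheta}e^{-\Gamma^2/2}+Ce^{-c\Gamma^4}.
$$

**Lower bound on $r_t$.** Let $\theta=(\rho,u)$ maximize $v/m$, so that $v(\theta)\ge1/(B\Gamma)$. Put $\rho'=\max\{\rho,\Gamma^{-5/\vartheta}\}$ and $\theta'=(\rho',u)$. Moving from $\theta$ to $\theta'$ changes $m$ and $v$ by relative amounts at most $CB^2\Gamma^{-4}$. Hence
$$
m(\theta')/v(\theta')\le\Gamma+1/\Gamma,\qquad v(\theta')\ge1/(2B\Gamma).
$$
Apply (13) at $x=\rho'u$, where $D_t(x)=\rho'v(\theta')$.

In all cases, one additional power of $\Gamma$ absorbs the constants that depend on $B$. Thus $\kappa$ does not depend on $B$. ∎

## H Proof of Lemma 6.3

Under (F), $\mathbb P(\mathcal A)>0$ because $f$ has a positive density. On the cube, the restriction of $k(\cdot,(-1,\ldots,-1))$ belongs to $\mathcal H_k$, and all its partial derivatives are strictly negative there. Every function in a small $C^1$ neighborhood has $S>0$, and this neighborhood has positive probability.

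Suppose that $\mathrm{SR}_t\to0$. Along a deterministic subsequence, $f(\hat x_t)\to f^\star$ almost surely. Let $\mathcal C\in\mathcal F_\infty$ be the event that $\hat x_t\to o$ along this subsequence. Up to null sets,
$$
\mathcal A\subseteq\mathcal C\subseteq\{f(o)=f^\star\}=\{S(f)\ge0\}.
$$
Lévy's theorem gives $p_t\le\mathbb P_t(\mathcal C^c)\to0$ on $\mathcal C$. By (9), $\Gamma_t\to\infty$ there.

The functional $S$ is an infimum of linear functionals, and $|S(f)|\le C\|f\|$. Hence
$$
S(\mu_t)\ge\mathbb E_tS(f)\longrightarrow S_\infty:=\mathbb E[S(f)\mid\mathcal F_\infty].
$$
On the $\mathcal F_\infty$-measurable event $\mathcal C\cap\{S_\infty\le0\}$, the variable $S(f)$ is nonnegative and has a nonpositive integral. It therefore vanishes almost surely on that event. This shows that $S_\infty>0$ almost surely on $\mathcal A$. Finally, $\|\mu_t\|\le\mathbb E_t\|f\|$, and the right side converges almost surely. ∎

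## I Proof of Lemma 6.4

Fix $x\ne o$, and write $\xi(x)=f(o)-f(x)$.

**Step 1: observations at the anchor say little about $\xi(x)$.** Let
$$
h=\frac{k(\cdot,o)+k(\cdot,x)}{1+k(o,x)}.
$$
Then $h(o)=h(x)=1$ and $\sup h^2\le\|h\|_k^2=2/(1+k(o,x))\le C$, uniformly in $x$. Let $N=t-M_t$ be the number of observations at $o$. For large $t$, we have $N\ge t/2$. By (4), for every real $a$,
$$
\operatorname{Var}_t\big(f(o)-a\xi(x)\big)\ge\frac\lambda{N+C(M_t+1)}.
$$
Minimizing over $a$ and using $s_t^2\le\lambda/N$ gives
$$
\frac{\operatorname{Cov}_t(\xi(x),f(o))^2}{D_t(x)^2}
\le\frac\lambda N-\frac\lambda{N+C(M_t+1)}\le Ct^{-1-\eta}. \tag{14}
$$

**Step 2: one posterior update.** Condition on $\mathcal F_t$ and $x_{t+1}$. Write $D=D_t(x_{t+1})$, and let $\varrho$ be the correlation between $\xi(x)$ and $Y_{t+1}$. Since $f(x_{t+1})=f(o)-\xi(x_{t+1})$, (14) and Cauchy–Schwarz give
$$
\varrho^2\le C(t^{-1-\eta}+D^2).
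$$
Regularity also gives $\Gamma_tD\le\mu_t(o)-\mu_t(x_{t+1})\le2B$. Thus $(K+1)\varrho^2\le1/2$ when $t_B$ and $\bar\Gamma_B$ are large.

Put $\zeta_t=\mathbb E_t\xi(x)/D_t(x)\ge\Gamma_t\ge1$. The Gaussian update is
$$
\zeta_{t+1}=\frac{\zeta_t+\varrho Z}{\sqrt{1-\varrho^2}},
$$
where $Z$ is the standardized innovation. Direct integration over $Z$ gives
$$
\mathbb E\,e^{K\zeta_{t+1}^2/2}
=\sqrt{\frac{1-\varrho^2}{1-(K+1)\varrho^2}}\,
\exp\!\left(\frac{K\zeta_t^2}{2(1-(K+1)\varrho^2)}\right)
\le\exp\!\Big(\frac K2\zeta_t^2+C\zeta_t^2\varrho^2\Big).
$$
We have $(\Gamma_{t+1})_+^2\le\zeta_{t+1}^2$. Letting $x$ approach the infimum that defines $\Gamma_t$, we obtain
$$
\mathbb E[\Psi_{t+1}\mid\mathcal F_t,x_{t+1}]
\le\Psi_t\exp\big(C\Gamma_t^2t^{-1-\eta}\big)\exp\big(C\Gamma_t^2D^2\big). \tag{15}
$$

**Step 3: averaging over the query.** Since $\Gamma_tD\le2B$, the last factor in (15) is at most $1+C_B\Gamma_t^2D^2$. Lemmas 6.1(a) and 6.2, with $s_t^2\le2\lambda/t$, give
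$$
\Psi_t\Gamma_t^2\,\mathbb E_tD^2
\le C\Gamma_t^{K\kappa+2}+C\Gamma_t^{\kappa+6}e^{-\Gamma_t^2/2}\,\frac{\Psi_t}t.
$$
For large $\bar\Gamma_B$, the last term multiplied by $C_B$ is at most $\Psi_t/t$. Substitution into (15) proves the lemma. ∎

## J Proof of Theorem 6.5

Set $\eta=1/(4K+8)$. Theorem 5.3 gives $\mathbb Er_t\le Ct^{-4\eta}$. For an integer $B$, let $\mathcal R_t$ be the event that $t$ is $B$-regular and $\Gamma_t\ge\bar\Gamma_B$. By Lemma 6.3, almost every outcome in $\mathcal A$ lies in $\mathcal R_t$ for all large $t$, for some $B$. Fix $B$.

**Step 1: most queries are at the anchor.** By Lemma 6.2, we may enlarge $\bar\Gamma_B$ so that $p_t\le\sqrt{r_t}$ on $\mathcal R_t$. Lemma 6.1(a) then gives
$$
\mathbb P\big(\mathcal R_t\cap\{x_{t+1}\ne o\}\big)\le Ct^{-2\eta}.
$$
Hence $\sum_{t\ge1}t^{\eta-1}\mathbf 1\{\mathcal R_t,\ x_{t+1}\ne o\}<\infty$ almost surely. Kronecker's lemma shows that $M_t=o(t^{1-\eta})$ whenever $\mathcal R_t$ holds eventually.

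Call $t$ *settled* if $\mathcal R_t$ holds and $M_t\le t^{1-\eta}$. Let $\mathcal S$ be the event that all $t\ge t_0$ are settled. As $B$ and the sufficiently large integer $t_0$ vary, these countably many events cover $\mathcal A$ up to a null set.

**Step 2: the potential grows nearly linearly.** Let $V_t=\Psi_t/(t\log^{n+2}t)$, and fix $H\ge e$. If $t\ge t_0$ is settled and $V_t\le H$, then $\Gamma_t^2\le C\log H\log t$. Lemma 6.4 becomes
$$
\mathbb E_tV_{t+1}\le H^{u_t}\big(V_t+w_t\log^nH\big),
\qquad
u_t=\frac{C\log t}{t^{1+\eta}},\quad w_t=\frac{C_B}{t\log^2t}.
$$
Take $t_0$ large enough, independently of $H$, that $\sum_{t\ge t_0}u_t\le1/2$ and $\sum_{t\ge t_0}w_t\le1$.

Let $\tau$ be the first time $t\ge t_0$ that is unsettled or has $V_t>H$. Induction on $t$ gives
$$
\mathbb E_{t_0}V_{t\wedge\tau}\le H^{1/2}\big(V_{t_0}+\log^nH\big).
$$
On $\mathcal S\cap\{\sup_{t\ge t_0}V_t>H\}$, we have $\tau<\infty$ and $V_\tau>H$. Therefore
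$$
\mathbb P_{t_0}\Big(\mathcal S\cap\big\{\sup_{t\ge t_0}V_t>H\big\}\Big)\le H^{-1/2}\big(V_{t_0}+\log^nH\big).
$$
Since $V_{t_0}$ is finite, letting $H\to\infty$ shows that $\sup_{t\ge t_0}V_t<\infty$ almost surely on $\mathcal S$.

**Step 3: conclusion.** Almost surely on $\mathcal A$, we now have $\Psi_t=O(t\log^{n+2}t)$ and $\Gamma_t^2=O(\log t)$. Lemma 6.2 gives $r_t\ge\Gamma_t^{-\kappa}\Psi_t^{-1/K}$ for large $t$. One more power of $\log t$ absorbs the random constants, which proves the pathwise claim. For large $T$, that bound holds at time $T$ with probability at least $\mathbb P(\mathcal A)/2$. Since $r_T\ge0$, taking expectations finishes the proof. ∎

## K Proof of Theorem 6.6

Suppose that $\mathrm{SR}_T\to0$. By Lemmas 6.3 and 6.1(b), almost surely on $\mathcal A$, all sufficiently late queries equal $o$.

Fix $x\ne o$, and let $h=k(\cdot,x)-k(o,x)k(\cdot,o)$. Then $h(o)=0$ and $h(x)=1-k(o,x)^2>0$. On $\mathcal A$, the norm $\|h\|_{k,t}$ is eventually constant, so (4) gives $\inf_tD_t(x)>0$. The means $\mu_t$ stay bounded, so $\Gamma_t$ is bounded above. This contradicts Lemma 6.3 because $\mathbb P(\mathcal A)>0$.

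The nonincreasing sequence $\mathrm{SR}_T$ therefore has a positive limit. Equation (2) and $\mathrm{CR}_T\le2T\,\mathbb E\|f\|$ give $\mathrm{CR}_T=\Theta(T)$. ∎

## L Proof of Theorem 6.8

Constants in this proof may depend on $\epsilon$ but not on $K$. It suffices to consider large $T$.

**Step 1: a uniform tail comparison.** We claim that, for $t<T$ and $u\in\mathbb R$,
$$
\mathbb P_t\Big(\sup_x\frac{f(x)-\mu_t(x)}{\sigma_t(x)}\ge u\Big)\le CT^\epsilon\,\Phi(-u)+T^{-4}. \tag{16}
$$
Under (F), this is a union bound. Under (SE), it is immediate for $u<0$ and follows from Lemma 4.2 for $u>\Lambda$.

For $0\le u\le\Lambda$, divide the cube into at most $CT^{\epsilon/2}$ cells of side at most $T^{-\epsilon/(2d)}$. Choose $J$ with $(J+1)\epsilon/(2d)\ge3$. On each cell, the degree-$J$ Taylor polynomial of $f-\mu_t$ can be written as $\langle e(x),\mathbf Z\rangle$, where $\mathbf Z$ is standard Gaussian in a fixed dimension $n_J$. The remainder is at most $CT^{-3}\|f-\mu_t\|_{C^{J+1}}$.

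By (5) for this norm, $\|e(x)\|_2\le\sigma_t(x)+CT^{-3}$. Outside an event of probability at most $T^{-4}$, all remainders are at most $CT^{-2}$. Since $\sigma_t\ge cT^{-1/2}$, the event in (16) then forces $\|\mathbf Z\|_2\ge u-1/T$ in some cell. For each cell, this has probability at most $C(1+\Lambda)^{n_J}\Phi(-u)$. A union bound proves (16).

**Step 2: the uncertainty at the selected point.** We have $\chi(z)=1-\operatorname{Var}(Z\mid Z\le z)\in(0,1)$. By Appendix A, $\chi(z)\to1$ as $z\to-\infty$. For $z\ge1$, $\chi(z)\ge z\phi(z)\ge\Phi(-z)$. Continuity thus gives $\chi(z)\ge c\Phi(-z)$ on $\mathbb R$. Consequently,
$$
c\,\sigma_t^2(x)\,\frac1K\sum_j\Phi\big(-z_t(x,y_j)\big)\le\widetilde\alpha_t(x)\le C\sigma_t^2(x),
$$
with the corresponding expectation when $K=\infty$.

Let $\bar y$ be a posterior median of $f^\star$, and set
$$
U_t=\sup_x\sigma_t^2(x)\,\Phi\big(-z_t(x,\bar y)\big).
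$$
With conditional probability at least $1/2$, at least half of the samples are at most $\bar y$. For $K=\infty$, at least half of the posterior mass always is. In either case, optimality of $x_{t+1}$ gives $\bar\sigma_t^2\ge cU_t$. Hence $\sqrt{U_t}\le C\,\mathbb E_t\bar\sigma_t$.

**Step 3: the regret.** Fix $s>0$. If $W_t\le\Lambda$ and $f^\star>m_t+s$, every maximizer of $f$ lies in $\{x:\sigma_t(x)>s/\Lambda\}$. On this set, $\Phi(-z_t(x,\bar y))\le\Lambda^2U_t/s^2$. When the set is nonempty, apply (16) with $u$ equal to the infimum of $z_t(x,\bar y)$ over it. The events $\{f^\star>m_t+s\}$ and $\{f^\star\ge\bar y\}$ are nested, so
$$
\frac{\pi_t(s)}2\le\mathbb P_t\big(f^\star>m_t+s,\ f^\star\ge\bar y\big)
\le\frac{CT^\epsilon\Lambda^2U_t}{s^2}+2T^{-4}.
$$
Integrate over $s\le\Lambda$ using $\pi_t\le1$, and use Lemma 4.2 for $s>\Lambda$. This gives
$$
r_t\le CT^{\epsilon/2}\Lambda\sqrt{U_t}+C/T.
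$$
By Step 2, (3), Cauchy–Schwarz, and the monotonicity of $\mathrm{SR}_t$,
$$
\mathrm{SR}_T\le\frac1T\sum_{t<T}\mathbb Er_t\le CT^{\epsilon/2}\Lambda\sqrt{\gamma_T/T}+\frac CT\le C_\epsilon T^{-1/2+\epsilon}.\qquad∎
$$
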